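# The Leakage Envelope of Prior-Calibrated Compositions and the Coupon Collector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the composition bound for the *pointwise maximal leakage* (PML) envelope can be improved. Suppose that $n$ mechanisms are run on a finite secret, possibly adaptively, and that each satisfies $\varepsilon$-PML under the same prior. The known bound on the envelope is $n\varepsilon+\log(1/\delta)$. We show that in the worst case over secrets and mechanisms, the second term has a cutoff. For fixed $\delta$ and $\varepsilon\to0$, it can be replaced by $o(1)$ if $n\varepsilon-\log(1/\varepsilon)\to-\infty$, and it is asymptotically exact if $n\varepsilon-\log(1/\varepsilon)\to+\infty$. For fixed $\delta$ and $s=n\varepsilon$, the optimal term is asymptotic to an explicit multiple of $\sqrt{\varepsilon(e^s-1-s)}$. When $k=1/(1-e^{-\varepsilon})$ is an integer and $n\ge k$, we find the worst-case failure probability at every threshold above $n\varepsilon$, up to a polylogarithmic factor. The lower bounds come from a non-adaptive construction based on the coupon collector's problem. The upper bounds extend, with an explicit additive term, to mechanisms that only have an envelope guarantee.

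## I. Introduction

A privacy guarantee must remain meaningful when the same data is used many times. For *differential privacy* (DP), this is well understood. A small slack $\delta$ leads to the advanced composition theorem [1], and repeated randomized response is exactly the worst case [2].

The situation is more delicate for *pointwise maximal leakage* (PML) [3], which measures an outcome $y$ against the prior distribution of the secret $X$:
$$\ell(X\to y)=\log\max_x\frac{P_{Y|X=x}(y)}{P_Y(y)}.$$
The chain rule of [3] shows that leakages add up when each mechanism is calibrated to the *posterior* left by the earlier releases. Curators who do not see each other's outputs cannot calibrate in this way. They can only use the common *prior*, and then leakages need not add up. For instance, let $X$ be uniform on $k$ values, and let each curator name a random value other than $X$. One release leaks about $1/k$ nats, yet $k-1$ releases may identify the secret. For large $k$ such a transcript is very unlikely, which suggests allowing a probability of failure.

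Saeidian, Pinzón and Palamidessi [4] introduced the *PML envelope* $\varepsilon_c(\delta)$ for guarantees with a failure probability. It is the smallest leakage level that every post-processing of the output exceeds with probability at most $\delta$. They bounded the envelope of a composition through maximal leakage [5]. For $n$ mechanisms that each satisfy $\varepsilon$-PML under the prior, their bound gives
$$\varepsilon_c(\delta)\le n\varepsilon+\log\frac1\delta. \tag{1}$$
They left open the problem of going beyond maximal leakage. The question matters because at $\delta=10^{-9}$ the last term of (1) exceeds twenty nats, however weak the mechanisms are.

In this paper, we ask when that term can be reduced, by how much, and which mechanisms prevent further improvement.

### A. Contributions

All results concern finite alphabets and mechanisms calibrated to one prior. Worst cases are taken over all such priors and mechanisms. Write $s=n\varepsilon$ and $k=1/(1-e^{-\varepsilon})$.

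We first reduce the worst-case envelope exactly to a binary testing problem (Theorem 1). The reduction shows that the term $n\varepsilon$ cannot be lowered, and that a pure PML guarantee exists if and only if $n<k$ (Corollary 1).

We then prove an advanced composition theorem (Theorem 2). It implies
$$\varepsilon_c(\delta)\le s+\log\frac1{1-\sqrt{2\varepsilon e^s\log(1/\delta)}}$$
whenever the denominator is positive. For fixed $\delta$ and $\varepsilon\to0$, the correction vanishes well before $n=\varepsilon^{-1}\log\varepsilon^{-1}$. Well after this point, (1) is asymptotically exact (Theorem 3).

Our main result shows that the curators described above, after a modification involving rare secrets, are essentially the worst case. When $k$ is an integer and $n\ge k$, no adaptive strategy increases their failure probability at a threshold above $s$ by more than a polylogarithmic factor (Theorem 4). That probability is governed by the lower tail of the number of missing coupons after $n$ draws from $k$ types.

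We close with two applications. For fixed $s$ and $\delta$, we find the second-order term of the worst-case envelope, including its constant (Theorem 5). We also extend the upper bounds to mechanisms whose own guarantees can fail (Theorem 6).

## II. Background

### A. Notation

Alphabets are finite, priors have full support, and logarithms are natural. We write $[m]=\{1,\dots,m\}$ and $y^i=(y_1,\dots,y_i)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Let $H$ be the binary entropy and $d(\cdot\|\cdot)$ the binary relative entropy. For $0<w\le a<1$, we use the standard facts
$$\inf_{0<\theta\le1}\theta^{-w}(1-a+a\theta)=e^{-d(w\|a)},\qquad d(w\|a)\ge\frac{(a-w)^2}{2a}. \tag{2}$$

### B. The PML Envelope

A mechanism satisfies *$\varepsilon$-PML* under $P_X$ if $P_{Y|X=x}(y)\le e^\varepsilon P_Y(y)$ for all $x$ and $y$. Following [4], its *closed failure probability* and its *envelope* are
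$$\delta_c(t)=\sup_{Z:X-Y-Z}\mathbb P\{\ell(X\to Z)>t\},\qquad \varepsilon_c(\delta)=\inf\{t>0:\delta_c(t)\le\delta\},$$
where $Z$ ranges over finite, possibly randomized functions of $Y$, and $\delta\in(0,1)$.

### C. Prior-Calibrated Compositions

**Definition 1.** Let $\varepsilon>0$. An *$\varepsilon$-composition* of length $n$ consists of a prior $P_X$ and a mechanism
$$P_{Y^n|X=x}(y^n)=\prod_{i=1}^nP_i(y_i\mid x,y^{i-1})$$
such that, for every $i$ and $y^{i-1}$, the mechanism $x\mapsto P_i(\cdot\mid x,y^{i-1})$ satisfies $\varepsilon$-PML under $P_X$. It is *non-adaptive* if no $P_i$ depends on $y^{i-1}$.

For given $n$ and $\varepsilon$, let $\delta^\star(t)$ and $\varepsilon^\star(\delta)$ be the suprema of $\delta_c(t)$ and $\varepsilon_c(\delta)$ over all $\varepsilon$-compositions of length $n$. By monotonicity, $\delta^\star(t)\le\delta$ implies $\varepsilon^\star(\delta)\le t$, and $\delta^\star(t)>\delta$ implies $\varepsilon^\star(\delta)\ge t$. Throughout, we set
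$$s=n\varepsilon,\qquad p=1-e^{-\varepsilon},\qquad k=1/p,\qquad m=\lceil k\rceil.$$
Note that $1/\varepsilon<k<1/\varepsilon+1$ and $m\ge2$.

## III. Reducing the Envelope to a Testing Problem

Given an $\varepsilon$-composition, let $P$ be the distribution of the transcript $Y^n$, and define
$$Q_i(y_i\mid y^{i-1})=\sum_xP_X(x)P_i(y_i\mid x,y^{i-1}),\qquad Q(y^n)=\prod_{i=1}^nQ_i(y_i\mid y^{i-1}).$$
In words, $Q$ is the distribution that the transcript would have if a fresh secret were drawn for each release. An *event* $B$ may be randomized: given $y^n$, it occurs with a probability that depends only on $y^n$.

**Theorem 1.** *For every $\Delta\ge0$,*
$$\delta^\star(s+\Delta)=e^{-\Delta}\sup\big\{Q(B):P(B)<e^{-\Delta}Q(B)\big\},$$
*where the supremum is over $\varepsilon$-compositions of length $n$ and events $B$, with $\sup\emptyset=0$. Moreover, $\varepsilon^\star(\delta)\ge s$ for all $\delta\in(0,1)$.*

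*Proof.* Multiplying the $n$ constraints gives $P_{Y^n|X=x}(y^n)\le e^sQ(y^n)$. Hence, for any post-processing $Z$ and any event $B=\{Z\in\mathcal B\}$,
$$\sum_{z\in\mathcal B}\max_xP_{Z|X=x}(z)\le e^sQ(B). \tag{3}$$
Let $\mathcal B$ be the set of outcomes with leakage above $s+\Delta$. If it is nonempty, the left side of (3) exceeds $e^{s+\Delta}P(B)$. Thus the failure probability satisfies
$$P(B)<e^{-\Delta}Q(B), \tag{4}$$
which proves the upper bound.

For the lower bound, fix a composition and an event satisfying (4). Choose an integer $M\ge e^\varepsilon$ and $\eta\in(0,1)$. Multiply the prior by $1-\eta$, and add one new secret of mass $\eta M^{-n}$ for each $v\in[M]^n$. The $i$-th mechanism now releases a pair $(Y_i,T_i)$, with $T_i\in[M]$, whose components are drawn independently as follows.

- Under an old secret, $Y_i$ is drawn as before and $T_i$ is uniform.
- Under the new secret $v$, $Y_i$ is drawn from $Q_i(\cdot\mid y^{i-1})$. The tag $T_i$ equals $v_i$ with probability $e^\varepsilon/M$, and its other values are equally likely.

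Averaged over the new prior, the pair has probability $Q_i(y_i\mid y^{i-1})/M$. No secret increases this by more than a factor $e^\varepsilon$, so we again have an $\varepsilon$-composition.

Let $Z=T^n$ if $B$ occurs, and $Z=\bot$ otherwise. For each $v\in[M]^n$,
$$P_{Z|X=v}(v)=e^sM^{-n}Q(B),\qquad P_Z(v)=M^{-n}\beta,$$
where $\beta=(1-\eta)P(B)+\eta Q(B)$. Therefore, with probability $\beta$, the leakage is at least $s+\log(Q(B)/\beta)$. By (4), we can choose $\eta$ so that $\beta$ approaches $e^{-\Delta}Q(B)$ from below. This proves the lower bound.

Finally, applying the construction to the sure event gives leakage at least $s$ with probability one. $\blacksquare$

The construction preserves non-adaptivity. Each of its mechanisms leaks exactly $\varepsilon$ at every outcome, and so has maximal leakage $\varepsilon$. Our lower bounds therefore apply directly to the maximal-leakage bound of [4].

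Next, we describe the likelihood ratio $P/Q$ by a process that deletes prior mass.

**Lemma 1.** *For every $\varepsilon$-composition there are $1=W_0\ge W_1\ge\dots\ge W_n\ge0$, with $W_i$ a function of $Y^i$, such that $P/Q=e^sW_n$ on the support of $Q$. Under $Q$, the decrements $D_i=W_{i-1}-W_i$ satisfy*
$$0\le D_i\le\min\{p,W_{i-1}\},\qquad \mathbb E_Q[D_i\mid Y^{i-1}]=pW_{i-1}. \tag{5}$$

*Proof.* Define
$$K_i(x)=\frac{P_i(Y_i\mid x,Y^{i-1})}{e^\varepsilon Q_i(Y_i\mid Y^{i-1})}\in[0,1],\qquad W_i=\sum_xP_X(x)\prod_{j\le i}K_j(x).$$
Then $P/Q=e^sW_n$, and
$$D_i=\sum_xP_X(x)\big(1-K_i(x)\big)\prod_{j<i}K_j(x)\in[0,W_{i-1}].$$
Since $\sum_xP_X(x)(1-K_i(x))=p$, we have $D_i\le p$. Since $\mathbb E_Q[1-K_i(x)\mid Y^{i-1}]=p$ for each $x$, the conditional mean is $pW_{i-1}$. $\blacksquare$

The following example has the most variable decrements that (5) allows when $k$ is an integer.

**Example 1 (Coupon collector).** Let $X$ be uniform on $[m]$. Given $X$, let the $Y_i$ be independent and uniform on $[m]\setminus\{X\}$. This is the PML-extremal mechanism of [6] at the endpoint of the high-privacy regime. It leaks $\log\frac m{m-1}\le\varepsilon$.

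Under $Q$, the outputs are independent and uniform on $[m]$. Let $R_i$ be the number of values missing from $Y^i$. Then
$$\frac PQ=\frac{R_n}{\mathbb E_QR_n},\qquad \mathbb E_QR_n=m\Big(1-\frac1m\Big)^n.$$
Hence, for $\Delta\ge0$, Theorem 1 gives
$$\delta^\star(s+\Delta)\ge e^{-\Delta}Q(B)\quad\text{whenever}\quad\mathbb E_Q[R_n\mid B]<e^{-\Delta}\,\mathbb E_QR_n. \tag{6}$$

All later lower bounds come from this example. Consequently, Theorems 2–5 also hold if the suprema defining $\delta^\star$ and $\varepsilon^\star$ are restricted to non-adaptive compositions.

**Corollary 1.** *If $n<k$, every $\varepsilon$-composition satisfies $\log\frac k{k-n}$-PML, and this is attained when $k$ is an integer. If $n\ge k$, then $\delta^\star(t)>0$ for every $t>0$.*

*Proof.* We have $\ell(X\to Y^n)\le-\log W_n$ and $W_n\ge1-n/k$. For integer $k>n$, any $n$ distinct outputs in Example 1 attain the bound. If $n\ge k$, then $n\ge m$, and (6) applies to $B=\{R_n=0\}$ for every $\Delta\ge0$. $\blacksquare$

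## IV. Bounding the Envelope of a Composition

### A. Upper Bounding the Envelope

Bound (1) corresponds to using $Q(B)\le1$ in Theorem 1. We improve it by showing that $W_n$ is rarely small.

Put $U_i=kW_i$ and $w=e^{-s-\Delta}$. Condition (4) says that $\mathbb E_Q[W_n\mid B]<w$. By Jensen's inequality, it implies
$$Q(B)\,\theta^{kw}\le\mathbb E_Q\,\theta^{U_n},\qquad0<\theta\le1. \tag{7}$$

**Theorem 2.** *For all $n\ge1$, $\varepsilon>0$ and $\Delta\ge0$,*
$$\delta^\star(s+\Delta)\le\exp\big(-\Delta-k\,d(e^{-s-\Delta}\|e^{-s})\big).$$
*In particular, if $\xi=\sqrt{2\varepsilon e^s\log(1/\delta)}<1$, then $\varepsilon^\star(\delta)\le s+\log\frac1{1-\xi}$.*

*Proof.* Condition on $Y^{i-1}$ and write $u=U_{i-1}$. By (5), the variable $kD_i$ lies in $[0,\min\{1,u\}]$ and has mean $pu$. Bounding the convex function $x\mapsto\theta^{-x}$ by its chord on $[0,1]$ gives
$$\mathbb E_Q[\theta^{-kD_i}\mid Y^{i-1}]\le1+pu(\theta^{-1}-1). \tag{8}$$
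If $u\ge1$, Bernoulli's inequality bounds the right side by $(1-p+p/\theta)^u$. If $0<u<1$, we use the chord on $[0,u]$ instead. This gives $1-p+p\theta^{-u}$, which is at most $(1-p+p/\theta)^u$ by concavity of $x\mapsto x^u$. The case $u=0$ is trivial. Thus,
$$\mathbb E_Q[\theta^{U_i}\mid Y^{i-1}]\le\big(1-(1-p)(1-\theta)\big)^{U_{i-1}}.$$
Iterating down to $U_0=k$ yields
$$\mathbb E_Q\,\theta^{U_n}\le\big(1-e^{-s}(1-\theta)\big)^k.$$
By (7) and (2), every event satisfying (4) has $Q(B)\le e^{-kd(w\|e^{-s})}$. Theorem 1 now gives the first claim.

For the second, take $e^{-\Delta}=1-\xi$. Then (2) and $k>1/\varepsilon$ give
$$k\,d(w\|e^{-s})\ge\frac{e^{-s}\xi^2}{2\varepsilon}=\log\frac1\delta.\qquad\blacksquare$$

Theorem 2 involves neither the alphabet size nor the smallest prior probability. Its proof also allows unequal parameters $\varepsilon_i\le\varepsilon$ fixed in advance. One replaces $p$ by $1-e^{-\varepsilon_i}$ in step $i$, keeps the same $k$, and sets $s=\sum_i\varepsilon_i$.

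**Example 2.** Let $\varepsilon=10^{-3}$, $n=2000$ and $\delta=10^{-9}$. By Corollary 1, there is no general pure guarantee. Bound (1) gives about $22.7$ nats, whereas Theorem 2 gives $\varepsilon^\star(\delta)\le2.81$. No general bound can be below $s=2$.

### B. Lower Bounding the Envelope

The improvement ends at the time needed to collect all the coupons.

**Theorem 3.** *Fix $\delta\in(0,1)$, and let $\varepsilon\to0$ with $n=n(\varepsilon)\ge1$.*

*(i) If $s-\log(1/\varepsilon)\to-\infty$, then $\varepsilon^\star(\delta)-s\to0$.*

*(ii) If $s-\log(1/\varepsilon)\to+\infty$, then $\varepsilon^\star(\delta)-s\to\log(1/\delta)$.*

*Proof.* In case (i), $\xi\to0$ in Theorem 2, and $\varepsilon^\star(\delta)\ge s$ by Theorem 1.

For (ii), the upper bound is (1). Applying (6) to $B=\{R_n=0\}$, and using $\varepsilon^\star(\delta)\ge s$, we obtain
$$\varepsilon^\star(\delta)\ge s+\log\frac{Q\{R_n=0\}}\delta. \tag{9}$$
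Let $\mu=e^{-s}/\varepsilon$, which tends to zero. Since $m\le(1+2\varepsilon)/\varepsilon$,
$$Q\{R_n\ge1\}\le me^{-n/m}\le(1+2\varepsilon)\,\varepsilon^{-2\varepsilon/(1+2\varepsilon)}\,\mu^{1/(1+2\varepsilon)}\to0.\qquad\blacksquare$$

Inequality (9) also covers large $\varepsilon$. If $\varepsilon\ge\log2$, then $m=2$ and $Q\{R_n=0\}=1-2^{1-n}$. So for every $n\ge2$, bound (1) is then within $\log2$ of the worst case.

### C. The Worst-Case Failure Probability

We now give bounds that are uniform in all the parameters. For $\sigma\ge1$ and $0<w\le e^{-\sigma}$, let $\rho\in(0,\sigma]$ solve
$$\sigma\,\frac{1-e^{-\rho}}\rho=1-w. \tag{10}$$
The solution exists and is unique, since the left side decreases from $\sigma$ to $1-e^{-\sigma}$ on this interval. Define
$$J(\sigma,w)=d(w\|e^{-\rho})-\Big(\sigma\log\frac\sigma\rho-\sigma+\rho\Big). \tag{11}$$
This is the known large-deviation rate for the fraction of empty bins in the occupancy problem [7], [8].

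**Theorem 4.** *Let $n\ge k$ and $\Delta\ge0$. For $x\in\{k,m\}$, put*
$$I_x=x\,J\big(n/x,\;e^{-\Delta}(1-1/x)^n\big).$$
*Then*
$$c\,(1+I_m)^{-6}e^{-I_m}\le e^\Delta\,\delta^\star(s+\Delta)\le C\,(1+I_k)^{1/2}e^{-I_k}.$$
*In particular, if $k$ is an integer, then*
$$\Big|\log\frac1{\delta^\star(s+\Delta)}-\Delta-I_k\Big|\le C\log(2+I_k).$$

*Proof.* See Appendix A. $\blacksquare$

Three points help to interpret Theorem 4. First, its range $n\ge k$ is exactly the range in which no pure guarantee exists.

Second, the upper bound implies $I_k\le C\log(2/\delta^\star)$. For integer $k$, the two bounds therefore differ by a factor polylogarithmic in $1/\delta^\star$.

Third, bound (1) amounts to dropping $I_k$. With $\mu=ke^{-n/k}$, Lemma 3 in Appendix A gives
$$\tfrac12\mu(1-e^{-\Delta})^2\le I_k\le5\mu.$$
So for integer $k$ and $\Delta\ge1$, the best possible gain in the exponent is of order $\mu$, up to an additive constant. Here $\mu$ is the Poisson approximation to the expected number of missing coupons.

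## V. Applications

### A. Many Weak Mechanisms

When a fixed budget $s$ is divided among many mechanisms, the correction term can be identified with its constant.

**Theorem 5.** *Fix $s>0$ and $\delta\in(0,1)$, and let $\varepsilon=s/n$. As $n\to\infty$,*
$$\varepsilon^\star(\delta)=s+\frac{\varphi(\Phi^{-1}(\delta))}\delta\sqrt{\varepsilon(e^s-1-s)}+o(\sqrt\varepsilon).$$

*Proof.* See Appendix B. $\blacksquare$

The constant is minus the mean of a standard normal variable conditioned on its lower $\delta$-tail. A tail mean appears, and not a quantile, because post-processing can merge rare revealing transcripts with less revealing ones.

### B. Mechanisms with an Envelope Guarantee

So far, each mechanism has satisfied pure PML. To relax this, we show that an envelope guarantee becomes pure after a small amount of secret-independent noise.

**Lemma 2.** *Suppose $P_{Y|X}$ has $\delta_c(\varepsilon)\le\delta_0$ under $P_X$, where $\varepsilon>0$ and $\delta_0\in(0,1)$. Then there is a distribution $\nu$ on its outputs such that $(1-\delta_0)P_{Y|X}+\delta_0\nu$ satisfies $\varepsilon$-PML under $P_X$.*

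*Proof.* Put $r=e^\varepsilon$ and
$$\gamma_y=\big(\max_xP_{Y|X=x}(y)-rP_Y(y)\big)_+,\qquad\gamma=\sum_y\gamma_y.$$
If $\gamma=0$, take $\nu=P_Y$. Otherwise, let $\mathcal G=\{y:\gamma_y>0\}$ and $g=P_Y(\mathcal G)$. Note that $P_{Y|X=x}(\mathcal G)\le\gamma+rg$ for all $x$.

Fix $\alpha\in(0,1)$ and define $Z$ as follows. If $Y\in\mathcal G$, then $Z=Y$. Otherwise, $Z$ equals $y\in\mathcal G$ with probability $\lambda_y=\alpha\gamma_y/(r-1+\gamma)$, and equals $\bot$ with the remaining probability. For $y\in\mathcal G$ and $x$ maximizing $P_{Y|X=x}(y)$,
$$P_{Z|X=x}(y)-rP_Z(y)\ge\gamma_y+\lambda_y\big(1-\gamma-rg-r(1-g)\big)=(1-\alpha)\gamma_y>0.$$
Hence $\delta_0\ge P_Z(\mathcal G)\ge\alpha\gamma/(r-1+\gamma)$. Letting $\alpha\to1$ gives $(1-\delta_0)\gamma\le\delta_0(r-1)$.

With $\nu(y)=\gamma_y/\gamma$, it follows that for all $x$ and $y$,
$$\begin{aligned}(1-\delta_0)P_{Y|X=x}(y)+\delta_0\nu(y)&\le r(1-\delta_0)P_Y(y)+\big((1-\delta_0)\gamma+\delta_0\big)\nu(y)\\&\le r\big((1-\delta_0)P_Y(y)+\delta_0\nu(y)\big).\qquad\blacksquare\end{aligned}$$

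**Theorem 6.** *In Definition 1, replace $\varepsilon$-PML by the requirement that each mechanism have $\delta_c(\varepsilon)\le\delta_0$ under $P_X$, where $\delta_0\in(0,1)$. Then, for every $\delta\in(0,1)$, the composition satisfies*
$$\varepsilon_c(\delta)\le\varepsilon^\star(\delta)+\log\Big(1+\frac{(1-\delta_0)^{-n}-1}\delta\Big).$$

*Proof.* Apply Lemma 2 to each mechanism at each history. This gives an $\varepsilon$-composition, whose distributions we mark with primes. With $\lambda=(1-\delta_0)^n$, we have $P'_{Y^n|X}\ge\lambda P_{Y^n|X}$.

Suppose a post-processing of the original composition has leakage above $t$ on an event $B$ of probability $\beta>\delta$. Applying (3) to the new composition gives $Q'(B)>\lambda e^{t-s}\beta$. Also $P'(B)\le\beta'$, where $\beta'=\lambda\beta+1-\lambda\ge\beta$. Put
$$\Delta=t-s-\log\Big(1+\frac{1-\lambda}{\lambda\delta}\Big).$$
Since $\beta'/(\lambda\beta)\le1+(1-\lambda)/(\lambda\delta)$, we obtain $P'(B)\le\beta'<e^{-\Delta}Q'(B)$.

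If $\Delta\ge0$, Theorem 1 yields $\delta^\star(s+\Delta)>\delta$, so $s+\Delta\le\varepsilon^\star(\delta)$. If $\Delta<0$, the same conclusion follows from $\varepsilon^\star(\delta)\ge s$. This bounds every $t$ with $\delta_c(t)>\delta$, as required. $\blacksquare$

The additional term is about $n\delta_0/\delta$ when this ratio is small.

## VI. Other Related Works

The closest work is [4], which supplies the envelope, bound (1) and the question studied here. The envelope of a single Gaussian release is considered in [9]. In the high-privacy regime $\varepsilon<-\log(1-\min_xP_X(x))$, a PML guarantee implies local DP [10], so DP composition theorems apply. The resulting bounds depend on the smallest prior probability, whereas ours do not.

The danger of combining independently calibrated releases is well known. Example 1 is an intersection attack in the spirit of [11]. Related failures have been studied for Pufferfish privacy [12] and PAC privacy [13], where the latter work responds by tracking the posterior.

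Several probabilistic ingredients are classical: the coupon collector's cutoff [14], its normal limit [15], and the rate function $J$ [7], [8]. The proof of Theorem 2 uses Hoeffding's chord argument [16], and the bound has the same form as the tail bound for read-$k$ families [17]. Our contribution is to show that these occupancy quantities control every adaptive PML composition under every post-processing, and that they are attained in the senses stated above.

## VII. Conclusions and Future Work

For mechanisms calibrated to a common prior and small $\varepsilon$, composition has three phases. A pure guarantee exists up to about $1/\varepsilon$ releases. For fixed $\delta$, the envelope remains $n\varepsilon+o(1)$ until about $\varepsilon^{-1}\log\varepsilon^{-1}$ releases. After that, the term $\log(1/\delta)$ in the maximal-leakage bound is necessary.

Two questions remain. Theorem 4 leaves a polylogarithmic factor even for integer $k$, so it does not decide whether the coupon collector is exactly the worst non-adaptive composition. Also, our lower bounds use large alphabets containing rare secrets. For a specified small alphabet, stronger guarantees are possible, and the optimal ones are not determined here.

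## Appendix A. Proof of Theorem 4

### A. Properties of the Rate Function

**Lemma 3.** *Fix $\sigma\ge1$, and write $a=e^{-\sigma}$ and $J(w)=J(\sigma,w)$. For $0<w\le a$,*
$$J(w)\ge\frac{(a-w)^2}{2a},\qquad0\le-J'(w)\le5\log\frac aw,\qquad1-\frac\rho\sigma\le4(a-w).$$
*Moreover, $J(a)=0$, and $J$ extends continuously to $w=0$ with $J(0)\le5a$.*

*Proof.* Expanding (11) gives
$$J(w)=\sigma-\sigma\log\frac\sigma\rho-H(w)-(1-w)\log(e^\rho-1). \tag{12}$$
By (10), the partial derivative of the right side in $\rho$ vanishes. Hence
$$J'(w)=\log\frac w{1-w}+\log(e^\rho-1).$$
At $w=a$ we have $\rho=\sigma$, so $J(a)=J'(a)=0$.

Let $\psi(\rho)=\int_0^1xe^{-\rho x}\,dx$. The function $\psi$ is decreasing, the function $\rho^2\psi(\rho)=1-(1+\rho)e^{-\rho}$ is increasing, and $\psi(1)>1/4$. Differentiating (10) gives
$$\rho'(w)=\frac1{\sigma\psi(\rho)}\le\frac1{\sigma\psi(\sigma)}\le4\sigma,$$
which proves the third inequality. Using (10) again,
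$$wJ''(w)=\frac1{1-w}\Big(1+\frac w{\rho\psi(\rho)}\Big).$$
If $\rho\le1$, then (10) gives $w\le1-(1-e^{-\rho})/\rho\le\rho/2$, so $w/(\rho\psi(\rho))\le2$. If $\rho\ge1$, then $w\le e^{-\rho}$, so $w/(\rho\psi(\rho))\le4\rho e^{-\rho}\le2$. Since $w\le1/e$, we conclude that $1\le wJ''(w)\le5$. Integrating from $a$ gives the remaining claims. $\blacksquare$

### B. The Upper Bound

Let $\sigma=n/k$, $a=e^{-\sigma}$ and $w=e^{-s-\Delta}\le a$, and let $\rho$ solve (10). Fix a composition and an event satisfying (4). Extend the process of Lemma 1 by setting $W_i=(1-p)W_{i-1}$ for $i>n$. This preserves (5), and hence (8).

We evaluate the process at an independent Poisson time. Fix $\theta\in(0,1]$. For $0\le r\le\rho$, let $N_r$ be Poisson with mean $kr$, and put
$$\theta_r=1-e^{r-\rho}(1-\theta),\qquad h(r)=\sum_{i\ge0}\mathbb P\{N_r=i\}\,\mathbb E_Q\,\theta_r^{U_i}.$$
Since $0\le U_i\le k$ and $\theta\le\theta_r\le1$, we may differentiate term by term:
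$$h'(r)=\sum_{i\ge0}\mathbb P\{N_r=i\}\,\mathbb E_Q\Big[k\big(\theta_r^{U_{i+1}}-\theta_r^{U_i}\big)-U_i\theta_r^{U_i-1}(1-\theta_r)\Big].$$
Every expectation is nonpositive by (8). Thus $h(\rho)\le h(0)=(1-e^{-\rho}(1-\theta))^k$.

On the other hand, $U_i$ is non-increasing, so (7) gives
$$h(\rho)\ge\mathbb P\{N_\rho\ge n\}\,Q(B)\,\theta^{kw}.$$
As $w\le e^{-\rho}$, optimizing over $\theta$ with (2) yields
$$Q(B)\,\mathbb P\{N_\rho\ge n\}\le e^{-kd(w\|e^{-\rho})}. \tag{13}$$

It remains to bound the Poisson tail from below. Let $b=\rho/\sigma\le1$, and let $N'$ be Poisson with mean $n$. Comparing the two probability mass functions,
$$\mathbb P\{N_\rho\ge n\}=e^{-k(\sigma\log(\sigma/\rho)-\sigma+\rho)}\sum_{j\ge0}b^j\,\mathbb P\{N'=n+j\}.$$
By Stirling's formula, $\mathbb P\{N'=n+j\}\ge c/\sqrt n$ for $0\le j\le\sqrt n$. Also, $b^j\ge1/2$ whenever $j(1-b)\le1/2$. So the sum is at least $c/(1+\sqrt n\,(1-b))$. By Lemma 3,
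$$n(1-b)^2\le16k\sigma(a-w)^2\le32\sigma e^{-\sigma}I_k\le12I_k.$$
Substituting in (13) and using (11) gives $Q(B)\le C(1+I_k)^{1/2}e^{-I_k}$. Theorem 1 completes the upper bound.

### C. The Lower Bound

We use two known results. A distribution $f$ on the nonnegative integers is *ultra-log-concave* if the sequence $i!f(i)$ is log-concave with no internal zeros.

- This class is closed under convolution [18, Thm. 1].
- If $S$ is ultra-log-concave with integer mean $n$, then $\mathbb P\{S=n\}\ge e^{-n}n^n/n!$ [19, Thm. 2].

Now let $\sigma=n/m\ge1$ and $\mu=me^{-\sigma}$. Define $G(x)=mJ(\sigma,x/m)$ on $[0,\mu]$, and put
$$v=e^{-\Delta}\mathbb E_QR_n\in(0,\mu],\qquad I=I_m=G(v).$$
By (6), it suffices to prove $Q\{R_n<v\}\ge c(1+I)^{-6}e^{-I}$.

**Point probabilities.** We first show that
$$Q\{R_n=j\}\ge\frac c{\sqrt{j+1}}\,e^{-G(j)}\qquad\text{for integers }0\le j\le\mu. \tag{14}$$
If $j\ge1$ or $n>m$, then (10) with $w=j/m$ has a positive solution $\rho$. Let $S$ be the sum of $m-j$ independent Poisson variables with parameter $\rho$, each conditioned to be positive. It is ultra-log-concave, and (10) says that its mean is $n$.

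The number of surjections from $[n]$ to $[m-j]$ is $n!$ times the coefficient of $x^n$ in $(e^x-1)^{m-j}$. Therefore,
$$\begin{aligned}Q\{R_n=j\}&=\binom mj\frac{n!}{(m\rho)^n}(e^\rho-1)^{m-j}\,\mathbb P\{S=n\}\\&\ge\binom mj\Big(\frac\sigma{e\rho}\Big)^n(e^\rho-1)^{m-j}=\binom mje^{-mH(j/m)}e^{-G(j)},\end{aligned}$$
where the last step is (12). Stirling's formula now gives (14).

If $j=0$ and $n=m$, letting $w\to0$ in (12), with $\rho\to0$ and $w\le\rho/2$, gives $G(0)=m$. Then (14) follows from $m!/m^m\ge e^{-m}$.

**Summing the probabilities.** Lemma 3 gives
$$(\mu-v)^2\le2\mu I,\qquad0\le-G'(x)\le5\log(\mu/x).$$
We distinguish two cases.

Suppose first that $\mu\le16(2+I)$. Take $j=\lceil v\rceil-1$ and $\bar\mu=\max\{1,\mu\}$. Then
$$G(j)-I\le5\int_0^1\log(\bar\mu/x)\,dx=5(1+\log\bar\mu).$$
By (14), $Q\{R_n<v\}\ge c\bar\mu^{-11/2}e^{-I}\ge c(1+I)^{-6}e^{-I}$.

Otherwise, $\lambda=\sqrt{\mu/(2+I)}$ exceeds $4$. We have $\mu-v\le\sqrt2\,\mu/\lambda$ and $\lambda\le\mu/(2\lambda)$. So every $x\in[v-\lambda,v]$ satisfies $\mu-x\le2\mu/\lambda\le\mu/2$. On this interval, $\log(\mu/x)\le4/\lambda$, and hence $G(x)\le I+20$. There are at least $\lambda/2$ integers in $[v-\lambda,v)$. Summing (14) over them gives
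$$Q\{R_n<v\}\ge\frac{c\lambda}{\sqrt\mu}\,e^{-I}=c(2+I)^{-1/2}e^{-I}.$$
This completes the proof. $\blacksquare$

## Appendix B. Proof of Theorem 5

We use the following form of the martingale central limit theorem [20, Ch. 3]. Suppose the increments of an array of mean-zero martingales are bounded by a deterministic $o(1)$, and their conditional variances sum to a constant $V$ in the limit in probability. Then the terminal values converge in distribution to $\mathcal N(0,V)$.

Put $V=e^s-1-s$, $z=\Phi^{-1}(\delta)$ and $\kappa=\varphi(z)/\delta$.

**Upper bound.** Consider any sequence of $\varepsilon$-compositions, one for each $n$. By (5), $L_i=e^{i\varepsilon}W_i$ is a $Q$-martingale with $L_0=1$ and $L_n=P/Q$. Its increments are $O(\varepsilon)$. Since $D_i^2\le pD_i$, their conditional variances are at most
$$v_i=e^{2i\varepsilon}p^2W_{i-1}(1-W_{i-1}).$$
In particular, $\mathbb E_Q(L_i-1)^2=O(\varepsilon)$ uniformly in $i\le n$. Hence $W_i-e^{-i\varepsilon}\to0$ in $L^2$ uniformly in $i$, and
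$$\frac1\varepsilon\sum_{i=1}^nv_i\to\int_0^se^{2x}e^{-x}(1-e^{-x})\,dx=V\quad\text{in }L^1.$$

To the $i$-th increment, add an independent random sign multiplied by the function of $Y^{i-1}$ that raises the conditional variance to exactly $v_i$. The resulting martingale $\tilde L_i$ still has increments $O(\varepsilon)$, and $\mathbb E[\tilde L_n\mid Y^n]=L_n$. Thus $(\tilde L_n-1)/\sqrt\varepsilon$ converges in distribution to $\mathcal N(0,V)$, with bounded second moments.

Let $\tau=1+z\sqrt{\varepsilon V}$, which is positive for large $n$. By Jensen's inequality and uniform integrability,
$$\mathbb E_Q(\tau-L_n)_+\le\mathbb E(\tau-\tilde L_n)_+=\sqrt{\varepsilon V}\,\big(z\delta+\varphi(z)+o(1)\big).$$

If $\Delta\ge0$ and $\delta_c(s+\Delta)>\delta$, then some event with $P(B)>\delta$ satisfies (4). For this event,
$$\mathbb E_Q(\tau-L_n)_+\ge\tau Q(B)-P(B)\ge P(B)(\tau e^\Delta-1).$$
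Hence $\tau e^\Delta\le1+\sqrt{\varepsilon V}(z+\kappa+o(1))$, which gives $\Delta\le\sqrt{\varepsilon V}(\kappa+o(1))$. Since the sequence of compositions was arbitrary, the upper bound follows.

**Lower bound.** Apply the same calculation to Example 1 with its own parameter $\varepsilon'=\log\frac m{m-1}$, noting that $\varepsilon'/\varepsilon\to1$. Here $W_i=R_i/m$ and $D_i\in\{0,1/m\}$, so the conditional variances equal their upper bounds. Therefore $L=R_n/\mathbb E_QR_n$ satisfies $(L-1)/\sqrt\varepsilon\to\mathcal N(0,V)$ in distribution, with bounded second moments.

Fix $z'>z$ and $0<\kappa'<\varphi(z')/\Phi(z')$. Let $B=\{L\le1+z'\sqrt{\varepsilon V}\}$ and $\Delta=\kappa'\sqrt{\varepsilon V}$. Then $Q(B)\to\Phi(z')>\delta$, and for large $n$,
$$\mathbb E_Q[L\mid B]=1-\sqrt{\varepsilon V}\Big(\frac{\varphi(z')}{\Phi(z')}+o(1)\Big)<e^{-\Delta}.$$
By (6), $\delta^\star(s+\Delta)\ge e^{-\Delta}Q(B)>\delta$ for large $n$, so $\varepsilon^\star(\delta)\ge s+\Delta$. Taking $z'$ close to $z$ allows $\kappa'$ to be arbitrarily close to $\kappa$. $\blacksquare$
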